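# Distributed Barker and Langevin Sampling near the Information Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much communication is needed to run a full data MCMC algorithm when the data are divided among $k$ machines. We give a protocol that reproduces the law of an entire run to total variation error $\varepsilon$, for any division of the data. It covers Barker's algorithm on general parameter spaces, including discrete ones, and the unadjusted Langevin algorithm, provided that each subset's contribution to a step is bounded.

For the Langevin algorithm, and for Barker's algorithm with log acceptance ratios bounded by a constant, each machine sends on average $O(1+I)$ bits up to polylogarithmic factors. Here $I$ is the mutual information between the data and the run. At polynomially small $\varepsilon$, even one machine holding all the data needs $I/2-3$ bits to report the run. For independent posterior draws, the corresponding information bound is attained up to a further factor of the mixing time of Barker's algorithm, if the log-likelihoods are bounded. The analogous statement for runs of the Metropolis algorithm is false. The optimality concerns communication, not computing time.

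**Keywords:** Communication Complexity; Discrete Parameter Space; Divide-and-Combine; MCMC; Mutual Information

## 1 Introduction

Each iteration of an MCMC algorithm depends on the whole dataset. If the data are stored on several machines, the direct implementation makes them communicate at every iteration. Divide-and-combine methods avoid this cost by simulating from each subset posterior separately and aggregating the samples afterwards. The price is an aggregation error that depends on the model and on the division of the data.

Many aggregation rules have been studied. Scott *et al.* (2016) average the subset samples, Neiswanger *et al.* (2014) multiply density estimates, and Srivastava *et al.* (2018) take a Wasserstein barycenter. The Double Parallel algorithm of Xue and Liang (2019) recenters powered subset posteriors. Its justification requires Laplace regularity and $k=o(n^{1/2})$ subsets for $n$ observations, and its authors ask for an extension to general discrete parameter spaces. Bayesian Fusion (Dai *et al.*, 2023) removes the aggregation bias by simulating coupled diffusions, and Pagani *et al.* (2026) give a faster approximate version. Other methods allow repeated communication and reduce its cost through surrogate likelihoods (Jordan *et al.*, 2019), auxiliary variables (Rendell *et al.*, 2021), quantization (Vono *et al.*, 2022) or Hamiltonian dynamics (Liang *et al.*, 2026). These works analyze particular procedures. They leave open how much communication a given Bayesian computation actually requires.

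One requirement is unavoidable: whoever receives the samples must receive the information that they contain about the data. In this paper, we show that for a broad class of samplers no machine needs to send much more than this. The result needs no normal approximation, no restriction on $k$, and no independence or similarity between subsets. When Barker's algorithm mixes rapidly and has bounded log acceptance ratios, the comparison extends to every method of producing posterior draws. This gives an answer to the question of Xue and Liang (2019) on discrete spaces. We also show that, in this generality, no embarrassingly parallel method can do the same.

The closest earlier results come from communication complexity. Harsha *et al.* (2010) show that a *single* sender can generate a sample at a receiver at about the cost of the mutual information. Barak *et al.* (2013) and Sherstov (2018) compress an interactive protocol to about the information in its *messages*, for independent inputs. Hegazy *et al.* (2024) treat one noisy aggregation step. Our benchmark is the information in the *output* of a long adaptive computation whose transition probabilities no machine knows. For general computations this benchmark is unattainable, and to our knowledge it has not previously been attained for distributed MCMC.

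The protocol uses several known ideas. Rejection sampling of stopped path segments comes from Barak *et al.* (2013), and speculative execution of MCMC appears in Angelino *et al.* (2014). Beskos and Roberts (2005) use Poisson events to handle a path integral in a likelihood ratio. Random sign sketches are due to Alon *et al.* (1999), and their combination with random rescaling to Andoni *et al.* (2011) and Jayaram and Woodruff (2018). Our main step is to stop a speculative run at a random time that sketches can locate, chosen so that the nonlinear part of the likelihood ratio cancels before that time.

Section 2 states the main results and Section 3 describes the protocol. Section 4 gives two computable versions. Section 5 shows that the main restrictions are needed, and Section 6 closes with a discussion. The proofs are in the appendix.

## 2 Communication and Information

Let $\boldsymbol x=(x_1,\ldots,x_k)$ denote the data, where machine $j$ holds the subset $x_j$ with log-likelihood $\ell_j$. Given a positive prior density $g$ on $\Theta$, the full data posterior is

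$$\pi_{\boldsymbol x}(\theta)\propto g(\theta)e^{\ell(\theta)},\qquad \ell=\sum_{j=1}^k\ell_j .$$

All spaces are standard Borel and all maps are measurable. Logarithms are natural, and $C,c$ denote positive absolute constants.

An *additive sampler* first draws a variable $\omega$ whose law does not depend on the data. This variable contains, for example, the initial state and the random numbers used for proposals. The sampler then draws real variables $Y_1,\ldots,Y_T$. Given the history $H_t=(\omega,Y_1,\ldots,Y_{t-1})$, the law of $Y_t$ is $F_t(\cdot|S_t)$, where

$$F_t(dy|s)=e^{ys-\psi_t(s)}\nu_t(dy),\qquad S_t=\sum_{j=1}^k a_{tj}.\tag{1}$$

The probability measure $\nu_t$ is determined by $H_t$, and the *share* $a_{tj}$ is determined by $H_t$ and $x_j$. We call $Z=(\omega,Y_1,\ldots,Y_T)$ the *run* and denote its law by $P_{\boldsymbol x}$. There are two main examples.

**Barker's algorithm** (Barker, 1965). A proposal $\theta'_t\sim q(\theta_t,\cdot)$ is accepted with probability $\sigma(r_t)$, where $\sigma(r)=1/(1+e^{-r})$ and

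$$r_t=r_{\boldsymbol x}(\theta_t,\theta_t'),\qquad r_{\boldsymbol x}(\theta,\theta')=\log\frac{\pi_{\boldsymbol x}(\theta')q(\theta',\theta)}{\pi_{\boldsymbol x}(\theta)q(\theta,\theta')}.$$

We assume that $q(\theta,\theta')>0$ implies $q(\theta',\theta)>0$. Here $Y_t$ is the acceptance indicator and $a_{tj}=\ell_j(\theta_t')-\ell_j(\theta_t)$. The prior and proposal terms are absorbed into $\nu_t$. The run records both the proposals and the decisions.

This example includes the Gibbs sampler for binary coordinates. Since the proposal and any reweighting of the target may depend on the history, it also includes Pop-SAMC (Song *et al.*, 2014) with Barker moves and a partition that does not depend on the data.

**The unadjusted Langevin algorithm.** For $\Theta=\mathbb R^p$, the update is $\theta^+=\theta+\gamma\nabla\log\pi_{\boldsymbol x}(\theta)+\sqrt{2\gamma}\,N(0,I_p)$. Each coordinate $i$ counts as one step, with

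$$Y_t=\frac{\theta_i^+-\theta_i}{\sqrt{2\gamma}},\qquad a_{tj}=\sqrt{\gamma/2}\,\partial_i\ell_j(\theta),\qquad \nu_t=N\big(\sqrt{\gamma/2}\,\partial_i\log g(\theta),1\big).$$

A *protocol* involves the $k$ machines and a coordinator who holds no data. All parties share random numbers that are independent of the data. In each round, every machine sends a self-delimiting bit string to the coordinator, who broadcasts a reply. The coordinator produces the output. The protocol has *error* $\varepsilon\in(0,1/2]$ if, for every dataset, the law of its output is within total variation distance $\varepsilon$ of the required law.

We use the following conditions, each required for all datasets and histories.

**A1** $|a_{tj}|\le B$ for some $B\ge1$, and $\psi_t''\le1$ on $\mathbb R$.

**A2** For some $\alpha\in(0,1]$, we have $\psi_t''\ge\alpha$ on a compact interval $J_t$ that is determined by $H_t$ and contains $S_t$.

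The inequality $\psi_t''\le1$ holds in both examples. The bound $B$ may be very large, as it enters only through

$$\Lambda=\log(2kTB/\varepsilon).$$

Given A1, the Langevin algorithm satisfies A2 with $\alpha=1$. Barker's algorithm satisfies A2 with $\alpha=e^{-L}/4$ if $|r_t|\le L$.

A *predictor* is a sequence of real functions $m_t=m_t(H_t)$ known to all parties. Its loss is

$$V(\boldsymbol x)=E_{P_{\boldsymbol x}}\sum_{t=1}^T\min\{1,(S_t-m_t)^2\}.\tag{2}$$

Only the sum $S_t$ is predicted. The individual shares may be entirely unpredictable.

**Theorem 1.** *Suppose that A1 holds. For every predictor, the protocol of Section 3 simulates $P_{\boldsymbol x}$ with error $\varepsilon$. For every $\boldsymbol x$, its expected number of rounds is at most*

$$C\Lambda^4\{1+V(\boldsymbol x)\}.$$

*In each round a machine sends and receives at most $C\Lambda^2$ bits. The expected number of shares evaluated by each machine is at most $CT$.*

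Thus a poor predictor increases the cost but does not affect the accuracy guarantee. The next theorem shows that a suitable predictor brings the cost close to the information limit.

**Theorem 2.** *Suppose that A1 and A2 hold.*

*(i) For every probability law $Q$ on runs, there is a predictor such that*

$$V(\boldsymbol x)\le 18\,\alpha^{-1}\mathrm{KL}(P_{\boldsymbol x}\|Q)\quad\text{for all }\boldsymbol x .$$

*(ii) Let the data $\boldsymbol X$ have any given distribution, and let $I=I(\boldsymbol X;Z)$ be the mutual information between the data and the run. There is a protocol with error $\varepsilon$ in which each machine sends and receives, on average, at most*

$$C\Lambda^6(1+I/\alpha)\ \text{ bits}.$$

*(iii) In every protocol with error $\varepsilon\le(2kTB)^{-4}$, the coordinator receives on average at least $I/2-3$ bits. This holds even if one machine has all the data.*

Theorem 2 compares protocols that simulate the same sampler. Often the user only wants posterior draws and does not care how they are produced. The relevant quantity is then

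$$I_N=I(\boldsymbol X;\theta^{(1)},\ldots,\theta^{(N)}),$$

where the $\theta^{(i)}$ are independent draws from $\pi_{\boldsymbol X}$ given $\boldsymbol X$. For this problem we use the following condition.

**A3** $|\ell_j|\le B/2$ for some $B\ge1$. Moreover, for every dataset and initial state, Barker's algorithm with a fixed proposal $q$ is within total variation distance $1/4$ of $\pi_{\boldsymbol x}$ after $t_{\rm mix}\ge 1$ iterations.

For $L\ge1$, let $\beta_L$ be the probability that $|r_{\boldsymbol X}(\theta,\theta')|>L$, where $\theta\sim\pi_{\boldsymbol X}$ and $\theta'\sim q(\theta,\cdot)$.

**Theorem 3.** *Suppose that A3 holds, and let $\boldsymbol X$ have any given distribution.*

*(i) For every $L\ge1$, there is a protocol that simulates $\pi_{\boldsymbol x}^{\otimes N}$ with error $\varepsilon$, in which each machine sends and receives, on average, at most*

$$CL^2e^{2L}\,t_{\rm mix}\,(1+I_N+\beta_LN)\,\log^7(2kNt_{\rm mix}B/\varepsilon)\ \text{ bits}.$$

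*(ii) In every protocol that simulates $\pi_{\boldsymbol x}^{\otimes N}$ with error $\varepsilon\le(2kNB)^{-2}$, the coordinator receives on average at least $I_N/2-3$ bits.*

If the log acceptance ratios are bounded by a constant $L$, then $\beta_L=0$. The cost per machine is then within a factor $t_{\rm mix}$, up to logarithms, of the least total cost of any method.

## 3 The Protocol

Set

$$\eta=\frac{\varepsilon}{100T^2},\qquad \lambda=\log\frac1\eta,\qquad \mu=\frac{(1+\lambda)^2}{2},\qquad B_*=\frac{2B\mu T^2}{\eta}.$$

Every share is first rounded to the nearest multiple of $\eta/k$. In this section, $a_{tj}$ and $S_t$ refer to the rounded shares. Define

$$\delta_t=S_t-m_t,\qquad D_t=\psi_t(S_t)-\psi_t(m_t)-\psi_t'(m_t)\delta_t .$$

By A1, $0\le D_t\le\delta_t^2/2$.

The machines communicate only by answering *queries*. A query consists of weights $c_t$ known to all parties. Machine $j$ sends $\sum_tc_ta_{tj}$, clipped to $[-B_*,B_*]$ and rounded to a multiple of $\eta/k$. This takes $C\Lambda$ bits. Unless clipping occurs, the coordinator learns $\sum_tc_t\delta_t$ to within $\eta/2$. A query with a single unit weight gives $S_t$ exactly.

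### 3.1 Speculation and correction

The parties draw $\omega$ from the shared random numbers. Suppose that $t_0<T$ steps have been completed. A *trial* consists of the following steps and uses fresh shared random numbers.

1. (Speculation) Extend the history by drawing $Y_t\sim F_t(\cdot|m_t)$ for $t>t_0$. Also draw independent standard exponential variables $W_t$. This needs no communication, and the extension is generated only as far as Step 2 requires.

2. (Search) Say that an *alarm* occurs at $t$ if $\mu\delta_t^2\ge W_t$. Find the first alarm $\tau>t_0$ and the value $S_\tau$ by the method of Section 3.2. Put $\tau=T+1$ if there is no alarm.

3. (Correction) Use one query to compute
$$M=\sum_{t_0<t<\tau}\{Y_t-\psi_t'(m_t)\}\delta_t .$$
Accept the trial with probability $\rho\min(1,e^{M-1})$, where $\rho=1$ if $\tau=T+1$, and otherwise
$$\rho=\frac{1-\exp(-\mu\delta_\tau^2+D_\tau)}{1-\exp(-\mu\delta_\tau^2)}.$$

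4. (Update) If the trial is accepted, keep $Y_t$ for $t<\tau$ and, if $\tau\le T$, draw a new $Y_\tau\sim F_\tau(\cdot|S_\tau)$. If it is rejected, discard the extension.

Trials are repeated until $T$ steps are complete. Concavity of $1-e^{-u}$ gives $1/2\le\rho\le1$.

The likelihood ratio of a speculative segment contains $\sum_tD_t$, which is not a sum over machines. Stopping at the first alarm removes the need to compute it.

### 3.2 Finding the first alarm

Let $z_i=\delta_{t_0+i}\sqrt{\mu/W_{t_0+i}}$ for $1\le i\le T-t_0$, and let $z_i=0$ for larger $i$. We must find the first $i$ with $|z_i|\ge1$.

Examine the blocks $[2^b,2^{b+1})$ with $2^b\le T-t_0$ from left to right, and stop as soon as an alarm is found. Examining an interval takes one round, as follows.

- For a single index, query $S_t$ and check whether it is an alarm.
- For a longer interval, make $s_0=\lceil32\log(4T/\eta)\rceil$ queries for sums $\sum_i\pm z_i$ over the interval, with independent fair signs. Call the interval *loud* if at least $3s_0/8$ answers have absolute value at least $3/4$. If it is loud, recursively examine its left half and then its right half.

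## 4 Two Computable Predictors

The predictors behind Theorems 2 and 3 may be expensive to compute. This section gives two simple ones.

### 4.1 Learning a surrogate

Let $\ell_0$ be a surrogate log-likelihood and let $\phi:\Theta\to\mathbb R^d$ be a feature map with $\|\phi\|\le B$, both known to all parties. For $w\in\mathbb R^d$, put $e_w=\ell-\ell_0-w^\top\phi$.

**Corollary 1.** *Under A1, $T$ iterations of Barker's algorithm can be simulated with error $\varepsilon$ at an expected cost per machine of at most*

$$C\Lambda^6\Big[d\Lambda+\inf_{\|w\|\le B}\sum_{t=1}^TE\{e_w(\theta_t')-e_w(\theta_t)\}^2\Big]\ \text{ bits}.$$

*The predictor is a ridge regression on the features.*

The choice $\phi(\theta)=\theta$ adjusts the surrogate by a linear tilt, which plays the role of recentering. The remaining discrepancy now contributes to the cost rather than to the error.

For example, let $\Theta$ be a bounded convex set of fixed dimension, and let $k$ and $B$ be polynomial in $n$. Suppose that the derivatives of $\ell$ of orders one to six are uniformly $O(n)$. Suppose also that the states and proposals are within $O(n^{-1/2})$ of some point in $L^{12}$ norm. Take $\ell_0=0$ and let $\phi$ list the monomials of degree at most five. The Taylor remainder has second moment $O(n^{-4})$. Hence $n^4$ iterations cost polylogarithmically many bits per machine, for any division of the data.

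### 4.2 Langevin sampling

**Corollary 2.** *Suppose that $|\partial_i\ell_j|\le B$ and that $U=-\log\pi_{\boldsymbol x}$ has a $K$-Lipschitz gradient. Then $N$ Langevin iterations with step size $\gamma\le\min(1,1/K)$, started at $\theta_0$, can be simulated with error $\varepsilon$ at an expected cost per machine of at most*

$$C\{1+EU(\theta_0)-\inf U+Kp\gamma N\}\log^6(2kpNB/\varepsilon)\ \text{ bits}.$$

No convexity is assumed. For a fixed diffusion time $\gamma N$, the cost depends on the step size only through its logarithm. Making the discretization finer therefore adds little communication.

## 5 Limits of the Results

**Theorem 4.** *Let $\varepsilon\le1/20$. For all large $T$ and $p$, there are models and data distributions with the following properties. All costs are averages.*

*(i) A Metropolis run of length $T$ has $|r_t|\le1$ and $I\le\log(T+1)$, but simulating it costs at least $cT$ bits.*

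*(ii) A Barker run of length $T$ has $|r_t|\le2\log(4T)$ and $I\le\log(T+1)$, but simulating it costs at least $cT$ bits.*

*(iii) Barker's algorithm has $|r_t|\le1$ and $I_1\le C\log p$, but one posterior draw costs at least $cp$ bits.*

*(iv) For any $k$, a Langevin run has $I\le p\log(k+1)$, but every machine must send at least $0.9p-1$ bits.*

*(v) On a finite space, Barker's algorithm has $|r_t|\le2$, and $t_{\rm mix}$ and $I_1$ are polynomial in $p$, but one posterior draw costs at least $c2^p$ bits in any one-round protocol.*

Parts (i)–(iii) and (v) use two machines. Part (i) shows that the acceptance rule matters. Barker's rule loses little statistically, since its asymptotic variance is at most twice that of the Metropolis rule plus the posterior variance (Łatuszyński and Roberts, 2013).

Part (ii) shows that Theorem 2 needs some power of $1/\alpha$, and part (iii) shows that $t_{\rm mix}$ cannot be dropped from Theorem 3. By part (iv), the factor $k$ between our total cost and $I$ is necessary in general, up to logarithms. Part (v) rules out an embarrassingly parallel version of Theorem 3.

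## 6 Discussion

For the samplers covered by Theorem 2, each machine needs to send little more than a single machine would need to report the run. The guarantee concerns the joint law of the whole run. Any mixing or efficiency property of the full data sampler therefore carries over, up to the error $\varepsilon$.

The result is theoretical. The logarithmic factors are large and have not been optimized, and we report no experiments. For a particular problem, the total cost may exceed the optimum by a further factor of $k$. We have also not determined the least number of rounds when long messages are allowed. Reducing the logarithms and finding computable predictors for specific discrete models are the natural next steps.

## Appendix A

### Proof of Theorem 1

We work with the rounded sampler until Step 4. In Steps 1 and 2, we fix an arbitrary starting history and consider one trial. For the analysis, the speculative extension is generated up to time $T$, and signs are drawn in advance for all intervals.

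**Step 1: the search.** With probability at least $1-\eta$, all $W_t\ge\eta/T$. Each $Y_t-\psi_t'(m_t)$ has conditional mean zero and variance at most one. By Markov's inequality, with probability at least $1-\eta$,

$$\sum_t|Y_t-\psi_t'(m_t)|\le T/\eta .$$

On these two events no query is clipped.

Condition on $z$. If an interval contains an alarm, then $|\sum\pm z_i|\ge1$ with probability at least $1/2$, as is seen by flipping the sign at that alarm. If instead its energy $\sum z_i^2$ is at most $1/16$, then $|\sum\pm z_i|\ge1/2$ with probability at most $1/4$.

Rounding changes an answer by less than $1/4$. By Hoeffding's inequality, the unclipped test therefore declares an interval of the first kind loud, and one of the second kind not loud, except with probability $e^{-s_0/32}\le\eta/(4T)$. There are fewer than $4T$ intervals. Thus there is an event $\mathcal G$, of probability at least $1-3\eta$, on which nothing is clipped and all these tests are correct.

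On $\mathcal G$ the search returns $\tau$, and it generates at most $2\Delta$ steps, where $\Delta=\min(\tau,T)-t_0$.

Let $\Xi=\sum_{i<\tau-t_0}z_i^2$. On $\mathcal G$, every examined loud interval either contains the first alarm or contributes more than $1/16$ to $\Xi$. Intervals of equal length are disjoint, and there are at most $1+\log_2T$ lengths. Every examined interval is an initial block or half of a loud interval. Hence at most $C\Lambda(1+\Xi)$ intervals are examined on $\mathcal G$.

To bound $E\Xi$, condition on the speculative extension and put $u=\mu\delta_t^2$. If $u>0$, step $t$ contributes

$$P(\tau\ge t)\,u\int_u^\infty\frac{e^{-v}}v\,dv\le P(\tau\ge t)\,ue^{-u}\log(1+1/u).$$

The inequality holds because $\int_0^\infty e^{-v}(u+v)^{-1}dv\le\int_0^1(u+v)^{-1}dv$.

If $u\ge1/T$, the contribution is at most $P(\tau=t)\log(1+T)$, since $ue^{-u}\le1-e^{-u}$. If $u<1/T$, it is at most $T^{-1}\log(1+T)$. Consequently $E\Xi\le2\log(1+T)$.

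Outside $\mathcal G$, fewer than $4T$ intervals are examined. A trial therefore takes at most $C\Lambda^2$ rounds in expectation. Each round contains at most $s_0\le C\Lambda$ queries and a reply of at most $C\Lambda$ bits.

**Step 2: the law of an accepted segment.** Consider the sampler (1) itself. Just before $Y_t$ is drawn, *mark* step $t$ with probability

$$1-\exp(-\mu\delta_t^2+D_t).$$

The marks do not affect the run. Let $R$ be the law of the first marked time $\tau>t_0$ together with $(Y_t)_{t_0<t<\tau}$, where $\tau=T+1$ if there is no mark. Let $R_0$ be the corresponding law for the speculative extension and its first alarm.

By (1),

$$\frac{dF_t(\cdot|S_t)}{dF_t(\cdot|m_t)}(y)=\exp[\{y-\psi_t'(m_t)\}\delta_t-D_t].\tag{3}$$

At each step before $\tau$, the probability of no mark divided by the probability of no alarm is $e^{D_t}$. This cancels the last term of (3). At $\tau$, the ratio of the mark and alarm probabilities is $\rho$. Hence

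$$dR/dR_0=\rho e^M.\tag{4}$$

Write $M_t=\sum_{t_0<v\le t}\{Y_v-\psi_v'(m_v)\}\delta_v$. By A1, for every real $b$,

$$\int e^{b\{y-\psi_t'(m_t)\}}F_t(dy|m_t)\le e^{b^2/2}.\tag{5}$$

Under the marked sampler, consider $e^{\lambda M_t}\mathbf 1\{\tau>t\}$. By (3) and (5), its conditional expectation is multiplied at step $t$ by at most

$$\exp\{-\mu\delta_t^2+(1+\lambda)^2\delta_t^2/2\}=1.$$

It is therefore a nonnegative supermartingale. Similarly, $e^{-\lambda M_t}\mathbf 1\{\tau>t\}$ is a supermartingale under speculation, because $\lambda^2/2\le\mu$. Since $M=M_{\tau-1}$, the maximal inequality gives

$$R(M>1)\le\eta,\qquad R_0(M<-1)\le\eta.\tag{6}$$

With a correct search and exact queries, (4) shows that the accepted segments have the subprobability law $e^{-1}\min(1,e^{1-M})\,dR$. By (6), this is within $\eta/e$ of $e^{-1}R$ in $L^1$. Rounding $M$ adds at most $\eta/2$, and the complement of $\mathcal G$ adds at most $6\eta$. The actual subprobability law is thus within $7\eta$ of $e^{-1}R$.

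It follows that a trial is accepted with probability at least $1/4$. After normalization, the accepted segment is within total variation distance $7e\eta\le20\eta$ of $R$. The final variable $Y_\tau$ is then drawn from its correct conditional law.

**Step 3: the whole run.** Each accepted trial advances by at least one step, so there are at most $T$ of them. Coupling segment by segment, the protocol agrees with the marked sampler except with probability $20T\eta$.

Let $\widetilde V$ be the loss (2) of the rounded sampler. Step $t$ is marked with conditional probability at most $\mu\min(1,\delta_t^2)$. The expected number of accepted trials is therefore at most

$$1+\mu\widetilde V+20T^2\eta .$$

The bounds of Steps 1 and 2 hold conditionally on the past. Hence the expected number of trials is at most four times this quantity, and the expected number of rounds is at most $C\Lambda^4(1+\widetilde V)$.

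We next count share evaluations. On $\mathcal G\cap\{M\ge-1\}$, an event of probability at least $1-4\eta$, a trial is accepted with probability at least $1/16$. Thus $E\Delta$ is at most $16$ times the expected advance, plus $4\eta T$. A trial evaluates at most $2E\Delta+3\eta T$ shares per machine in expectation. The advances sum to $T$, and the expected number of trials is at most $4T$. The expected total is therefore at most $CT$.

**Step 4: the initial rounding.** Rounding changes $S_t$ by at most $\eta/2$. By A1,

$$\mathrm{KL}\{F_t(\cdot|s)\,\|\,F_t(\cdot|s')\}\le(s-s')^2/2 .$$

Pinsker's inequality and stepwise coupling show that the rounded and original runs are within total variation distance $T\eta/4$. The total error is at most $21T\eta\le\varepsilon$.

Finally, $\min(1,u^2)$ is 2-Lipschitz, so $\widetilde V\le V+T\eta+T^2\eta/4\le V+1$. ∎

### Proof of Theorem 2

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Then $h$ is a metric and $2h^2\le\mathrm{KL}$.

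For $s,s'\in J_t$, condition A2 gives

$$\begin{aligned}h^2\{F_t(\cdot|s),F_t(\cdot|s')\}&=1-\exp\Big\{\psi_t\Big(\frac{s+s'}2\Big)-\frac{\psi_t(s)+\psi_t(s')}2\Big\}\\&\ge1-e^{-\alpha(s-s')^2/8}\ \ge\ \frac\alpha9\min\{1,(s-s')^2\}.\end{aligned}$$

Let $Q_t$ be the conditional law of $Y_t$ given $H_t$ under $Q$. Let $m_t$ be the smallest minimizer over $J_t$ of the continuous function $s\mapsto h\{F_t(\cdot|s),Q_t\}$. Since $S_t\in J_t$, the triangle inequality gives

$$\frac\alpha9\min\{1,(S_t-m_t)^2\}\le4h^2\{F_t(\cdot|S_t),Q_t\}\le2\,\mathrm{KL}\{F_t(\cdot|S_t)\|Q_t\}.$$

Summing over $t$ and applying the chain rule proves (i).

For (ii), take $Q$ to be the marginal law of $Z$. Then $E\,\mathrm{KL}(P_{\boldsymbol X}\|Q)=I$, and Theorem 1 applies.

Part (iii) rests on the following lemma.

**Lemma 1.** *Let $Z\sim P_{\boldsymbol X}$ given $\boldsymbol X$, for any family of laws $P_{\boldsymbol x}$. Suppose that a law $Q_0$ satisfies $E_{P_{\boldsymbol x}}\log^2(dP_{\boldsymbol x}/dQ_0)\le K_0^2$ for all $\boldsymbol x$. In every protocol with error $\varepsilon\le1/(2K_0^2)$, the coordinator receives on average at least $I(\boldsymbol X;Z)/2-3$ bits.*

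*Proof.* Let $Z'$ be the output, with conditional law $P'_{\boldsymbol x}$ and marginal law $Q'$. Given the shared random numbers, the received strings form a prefix-free code and determine $Z'$. Their expected length is therefore at least $I(\boldsymbol X;Z')$.

Put $\bar Q=(Q'+Q_0)/2$, fix $\boldsymbol x$, and use lower case letters for densities. On $A=\{p\le2p'\}$,

$$\int_Ap\log\frac p{\bar q}\le2\int p'\log_+\frac{4p'}{q'}\le2\,\mathrm{KL}(P'_{\boldsymbol x}\|Q')+2\log4+\frac2e .$$

On $A^c$ we have $p-p'>p/2$, so $P_{\boldsymbol x}(A^c)\le2\varepsilon$. By the Cauchy–Schwarz inequality,

$$\int_{A^c}p\log\frac p{\bar q}\le\log2+K_0\sqrt{2\varepsilon}\le\log2+1.$$

Averaging over the data gives

$$I(\boldsymbol X;Z)\le E\,\mathrm{KL}(P_{\boldsymbol X}\|\bar Q)\le2I(\boldsymbol X;Z')+6,$$

which proves the lemma. ∎

For (iii), let $Q_0$ be the law of the run with all shares equal to zero. Then

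$$\log\frac{dP_{\boldsymbol x}}{dQ_0}=\sum_t\{Y_t-\psi_t'(S_t)\}S_t+\sum_t\mathrm{KL}\{F_t(\cdot|S_t)\|\nu_t\}.$$

The first sum is a martingale with variance at most $Tk^2B^2$. The second lies in $[0,Tk^2B^2/2]$. Lemma 1 therefore applies with $K_0=2Tk^2B^2$. ∎

### Proof of Theorem 3

Part (ii) follows from Lemma 1 with $Q_0=g^{\otimes N}$ and $K_0=NkB$.

For (i), we compare the information in a run with $I_N$ through the functional of Haussler and Opper (1997),

$$\Phi(u)=-E_{\boldsymbol X}\log E_{\boldsymbol X'}\exp\{-u\,h^2(\pi_{\boldsymbol X},\pi_{\boldsymbol X'})\},$$

where $\boldsymbol X'$ is an independent copy of $\boldsymbol X$. Inequalities (7) and (8) below follow their arguments.

**Step 1: a bound on $\Phi$.** Let $p_{\boldsymbol x}$ be the density of $\pi_{\boldsymbol x}^{\otimes N}$, and put $\bar p=Ep_{\boldsymbol X}$ and $v=E\sqrt{p_{\boldsymbol X}}$. Under the joint law of the data and the draws, $\bar p/(v\sqrt{p_{\boldsymbol X}})$ has mean one. Two applications of Jensen's inequality give

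$$I_N\ge-E\log\frac v{\sqrt{p_{\boldsymbol X}}}\ge-E_{\boldsymbol X}\log E_{\boldsymbol X'}\{1-h^2(\pi_{\boldsymbol X},\pi_{\boldsymbol X'})\}^N\ge\Phi(N).$$

Since $\Phi$ is concave and $\Phi(0)=0$,

$$\Phi(u)\le(u/N)I_N\qquad\text{for }u\ge N.\tag{7}$$

**Step 2: a law for predicting the run.** Consider $T\ge N$ iterations from a fixed initial state. Let $P^L_{\boldsymbol x'}$ be the law of the run for data $\boldsymbol x'$ with the log acceptance ratio clipped to $[-L,L]$. Put $Q=EP^L_{\boldsymbol X'}$. Convexity of $f\mapsto\log E_{\boldsymbol X'}e^{f(\boldsymbol X')}$ gives

$$\mathrm{KL}(P_{\boldsymbol x}\|Q)\le-\log E_{\boldsymbol X'}\exp\{-\mathrm{KL}(P_{\boldsymbol x}\|P^L_{\boldsymbol X'})\}.\tag{8}$$

Fix $\boldsymbol x,\boldsymbol x'$ and let $f=\log(\pi_{\boldsymbol x}/\pi_{\boldsymbol x'})$. Then $r_{\boldsymbol x}-r_{\boldsymbol x'}=f(\theta')-f(\theta)$. The divergence between the two acceptance decisions is always at most $\log(1+e^L)\le2L$. When $|r_{\boldsymbol x}|\le L$, it is at most

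$$\frac18\min[\{f(\theta')-f(\theta)\}^2,4L^2]\le\frac{L^2}2\big[\min\{1,f(\theta)^2\}+\min\{1,f(\theta')^2\}\big].$$

On this event we also have $\pi_{\boldsymbol x}(\theta)q(\theta,\theta')\le e^L\pi_{\boldsymbol x}(\theta')q(\theta',\theta)$. Moreover,

$$E_{\pi_{\boldsymbol x}}\min(1,f^2)\le\frac{E_{\pi_{\boldsymbol x}}(1-e^{-f/2})^2}{(1-e^{-1/2})^2}\le13\,h^2(\pi_{\boldsymbol x},\pi_{\boldsymbol x'}).$$

Let $\beta_L(\boldsymbol x)$ be the stationary probability that $|r_{\boldsymbol x}|>L$. In stationarity, the expected divergence per iteration is therefore at most

$$2L\beta_L(\boldsymbol x)+13L^2e^Lh^2(\pi_{\boldsymbol x},\pi_{\boldsymbol x'}).$$

By A3, the distance to stationarity after $bt_{\rm mix}$ iterations is at most $2^{-b}$. The distances over all iterations thus sum to at most $2t_{\rm mix}$. The chain rule and (8) now give

$$E\,\mathrm{KL}(P_{\boldsymbol X}\|Q)\le4Lt_{\rm mix}+2L\beta_LT+\Phi(13L^2e^LT).\tag{9}$$

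**Step 3: the predictor.** The conditional acceptance probability under $Q$ equals $\sigma(\hat r_t)$ for some $\hat r_t\in[-L,L]$. Choose $m_t$ so that $S_t-m_t=r_t-\hat r_t$. This is a valid predictor, because $r_t-S_t$ depends only on the history.

When $|r_t|\le L$, the divergence between Bernoulli laws with means $\sigma(r_t)$ and $\sigma(\hat r_t)$ is at least $e^{-L}(r_t-\hat r_t)^2/8$. Every other step contributes at most one to (2). Using (7) and (9),

$$\begin{aligned}EV(\boldsymbol X)&\le8e^LE\,\mathrm{KL}(P_{\boldsymbol X}\|Q)+\beta_LT+2t_{\rm mix}\\&\le CL^2e^{2L}\{t_{\rm mix}+\beta_LT+(T/N)I_N\}.\end{aligned}$$

Take $T=Nt_{\rm mix}\lceil\log_2(2N/\varepsilon)\rceil$ and retain every $(T/N)$th state. The retained states are jointly within $\varepsilon/2$ of $\pi_{\boldsymbol x}^{\otimes N}$. Theorem 1 with error $\varepsilon/2$ completes the proof. ∎

### Proof of Corollary 1

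Add to each iteration a step $G_t\sim N(S_t,1)$ that has no effect on the chain. The result is an additive sampler with $2T$ steps.

Let $u_t=\phi(\theta_t')-\phi(\theta_t)$. For both steps of iteration $t$, let $m_t$ be the predictive mean of $G_t$ given $G_1,\ldots,G_{t-1}$ in the working model

$$G_t=\ell_0(\theta_t')-\ell_0(\theta_t)+w^\top u_t+N(0,1),\qquad w\sim N(0,B^2I_d).$$

Condition on the chain and its proposals. Let $\mathsf U$ have rows $u_t^\top$, let $\Sigma=I_T+B^2\mathsf U\mathsf U^\top$, and let $v_t=S_t-\ell_0(\theta_t')+\ell_0(\theta_t)$. Twice the divergence of the true law of $(G_t)$ from the working law is at most

$$v^\top\Sigma^{-1}v+\log\det\Sigma\le\min_w\{\|v-\mathsf Uw\|^2+\|w\|^2/B^2\}+d\log(1+4TB^4).$$

For every predictive variance $s^2$,

$$2\,\mathrm{KL}\{N(S_t,1)\|N(m_t,s^2)\}\ge\log\{1+(S_t-m_t)^2\}\ge(\log2)\min\{1,(S_t-m_t)^2\}.$$

Since $(v-\mathsf Uw)_t=e_w(\theta_t')-e_w(\theta_t)$, the chain rule and Theorem 1 give the result. ∎

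### Proof of Corollary 2

Take $m_t=-\sqrt{\gamma/2}\,\partial_i\log g(\theta)$. One iteration then contributes at most $(\gamma/2)E\|\nabla U(\theta)\|^2$ to (2). Since $\nabla U$ is $K$-Lipschitz and $\gamma\le1/K$,

$$E\{U(\theta^+)\mid\theta\}\le U(\theta)-(\gamma/2)\|\nabla U(\theta)\|^2+Kp\gamma .$$

Summing over iterations gives $V\le EU(\theta_0)-\inf U+Kp\gamma N$. Now apply Theorem 1 with $T=pN$. ∎

### Proof of Theorem 4

We use the following theorem of Razborov (1992). There are constants $\varepsilon_0,c>0$ such that, for every large $p$, some distribution on pairs of subsets of $\{1,\ldots,p\}$ has this property: every two-party protocol that decides whether the sets intersect, with error probability at most $\varepsilon_0$ under that distribution, uses at least $cp$ bits. By fixing the randomness and truncating long executions, the same holds, with smaller constants, for the average cost of randomized protocols.

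In (i)–(iii), the data $x_1,x_2$ are the indicator vectors of such sets, with $p=T$ in (i) and (ii), and the prior is uniform. Two machines can simulate the coordinator by exchanging their messages. It suffices to distinguish the two cases with a constant probability gap, since a constant number of repetitions then makes the error small.

**(i)** Let $\Theta=\{0,\ldots,T\}$ and start at $0$. The proposal at step $t$ interchanges $t-1$ and $t$ and fixes all other states. The chain advances until its first rejection and then stays put. Its final state is sufficient for the data, so $I\le\log(T+1)$.

Set $\ell_j(t)-\ell_j(t-1)=1/2-x_{jt}$. The Metropolis chain reaches $T$ with probability one if the sets are disjoint, and with probability at most $1/e$ otherwise.

**(ii)** Use the same proposals with $\ell_j(t)-\ell_j(t-1)=(1-x_{jt})\log(4T)$. Barker's chain reaches $T$ with probability at least $3/4$ if the sets are disjoint, and with probability at most $1/2$ otherwise.

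**(iii)** Let $w=\lceil2\log p\rceil$, and let $\Theta$ be the cycle of length $2wp$ with nearest-neighbor proposals. Let $b(\theta)$ be the distance to the nearest multiple of $2w$. On the $i$th arc between consecutive multiples, set $\ell_j(\theta)=(x_{ji}-1/2)b(\theta)$. Then $|r_t|\le1$ and $I_1\le\log(2wp)$.

An arc whose index belongs to both sets has unnormalized mass at least $p^2$. The arcs whose indices do not belong to both have total mass at most $2wp$. If the sets intersect, a posterior draw therefore identifies a common element with probability tending to one. Two further bits verify it.

**(iv)** Let the $x_j$ be independent and uniform on $\{0,1\}^p$. Take $g=N(0,I_p)$ and $\ell_j(\theta)=10p\,x_j^\top\theta$. One Langevin iteration from $0$ with $\gamma=2$ has $Y\sim N(10p\sum_jx_j,I_p)$. Hence $I\le p\log(k+1)$.

By Chebyshev's inequality, rounding the protocol's output recovers $\sum_jx_j$ with probability at least $0.9$. Given the other subsets and the shared random numbers, the messages of machine $j$ therefore determine $x_j$ with this probability. Fano's inequality shows that their expected length is at least $0.9p-1$.

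**(v)** Let $w=\lceil\log(100p)\rceil$ and $\Theta=\{-w,\ldots,w\}^p\times\{0,1\}$, with the uniform prior. Let $x_1$ be uniform on $\{-1,1\}^p$. Independently, let $x_2$ be a uniformly random function from $\{-1,1\}^p$ to $\{0,1\}$. With $\operatorname{sign}0=1$, set

$$\ell_1(u,b)=x_1^\top u,\qquad\ell_2(u,b)=\mathbf 1\{b=x_2(\operatorname{sign}u)\}.$$

A proposal selects one of the $p+1$ coordinates at random. It flips $b$ or changes $u_i$ by $\pm1$, staying put if the move would leave $\Theta$. Then $|r_t|\le2$ and $I_1\le\log|\Theta|$.

Without $\ell_2$, the chain is a random scan product of chains on at most $2w+1$ points. Each has neighbor transition probabilities bounded below by a constant, and stationary probability ratios at most $e^{2w}$. Its spectral gap is therefore at least $p^{-C}$. Adding $\ell_2$ changes stationary and off-diagonal transition probabilities by bounded factors. Holding probabilities are bounded below by a constant, and $\log(1/\min\pi_{\boldsymbol x})\le Cpw$. Thus $t_{\rm mix}$ is polynomial in $p$.

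Under the posterior, $u$ has density proportional to $e^{x_1^\top u}$, so $\operatorname{sign}u=x_1$ with probability at least $0.98$. The output of a protocol thus satisfies $b=x_2(x_1)$ with probability at least $e/(1+e)-0.02-\varepsilon>0.65$.

In one round, the message of machine 2 does not depend on $x_1$. Together with the shared random numbers, it therefore predicts each of the $2^p$ independent bits of $x_2$ with probability at least $0.65$. By Fano's inequality, its expected length is at least $c2^p$. ∎
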